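# Worst-Case Robust Amplify-and-Forward MIMO Relaying with Imperfect Receive CSI at the Relay: Optimality and Limits of Eigenmode Transmission

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a two-hop amplify-and-forward (AF) multiple-input multiple-output (MIMO) relay that knows each of its channels only up to an error of bounded spectral norm. Its power constraint must hold for every such error, and the destination knows the end-to-end channel.**

**For a white source, we find in closed form the precoder that maximizes the worst-case mutual information (MI). The result holds for every source-relay error radius, provided the relay-destination radius is at most $\tau_{\min}^2/\tau_{\max}$, where $\tau$ ranges over the nominal second-hop singular values in use. Under explicit bounds on both radii, eigenmode relaying also minimizes the worst-case mean square error (MSE), but the optimal pairing of modes can be the reverse of the classical one.**

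**The white source cannot be dropped. For square systems whose nominal singular values exceed the error radii and are not all equal on the first hop, any positive source-relay radius makes every eigenmode design strictly suboptimal for joint source-relay MI maximization, once the relay power and then the source power are large enough. For a fixed source with two power levels, both relay design problems are NP-hard to approximate within some constant per antenna.**

***Index Terms*—MIMO relaying, worst-case robust design, imperfect channel state information (CSI), eigenmode transmission, computational complexity.**

## I. Introduction

With perfect CSI, the optimal AF MIMO relay connects the eigenmodes of the two hops, strongest to strongest. This holds for the MI and MSE criteria [2], [3], and remains true when the source precoder is optimized as well [4]. A matrix design problem thus becomes a power allocation problem.

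Whether this structure survives bounded channel errors has received much attention. For point-to-point links with spectral norm errors it does [5], [6]. For relays, norm-bounded errors have been treated by numerical and alternating optimization [7]–[9]. Shen, Wang, Levy and Zhao [1] proposed closed-form eigenmode precoders for a relay with an uncertain outgoing channel and an exactly known incoming channel. They left imperfect CSI at the receiver (CSIR) as an open problem. The later structural results of [10] admit source-relay errors, but model them statistically. We know of no globally optimal multi-stream design with bounded errors on both hops.

Imperfect CSIR at the relay changes the problem because the unknown channel enters the power constraint. The relay must keep its gain low in case the incoming signal is strong, and must still perform well if it is weak. No single channel is worst in both respects.

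In this paper, we study this problem and obtain four results.

- For a white source, a closed-form eigenmode precoder maximizes the worst-case MI, under a condition on the second hop alone (Theorem 1).
- For a white source, under conditions on both hops, an eigenmode precoder minimizes the worst-case MSE (Theorem 2). At high signal-to-noise ratio (SNR) it can connect the strongest mode to the weakest.
- When the source is also optimized, eigenmode transmission is strictly suboptimal for the MI in a high-power regime. This holds for generic square channels and arbitrarily small CSIR errors (Theorem 3).
- For a fixed source with two power levels, near-optimal relay design is NP-hard (Theorem 4).

Evaluating the worst-case relay power is a Procrustes-type problem, and such problems were recently shown to be NP-hard [11], [12]. This does not settle the complexity of design. Indeed, an unbalanced Procrustes problem already arises for a white source with fewer antennas than the relay, where Theorem 1 applies.

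Section II gives the model. Sections III and IV treat the MI and MSE for a white source, Section V treats other sources, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The $k$th largest singular value of $A$ is $s_k(A)$, and $e_i$ is the $i$th unit vector. The semidefinite order is $\preceq$, and $(x)_+=\max\{x,0\}$. Logarithms are natural.

## II. System Model and Problem Formulation

### A. Signal Model

The source, relay and destination have $N_s$, $N_r$ and $N_d$ antennas, and there is no direct link. The destination receives

$$y=H_{rd}F\,(H_{sr}Q^{1/2}s+n_r)+n_d .$$

Here $F$ is the relay precoder and $Q$ is the source covariance. The vectors $s,n_r,n_d$ are independent standard complex Gaussian. The source is *white* if $Q=\gamma I$, as in [1].

Put $X=F^HH_{rd}^HH_{rd}F$ and

$$\Omega=Q^{1/2}H_{sr}^H\,X(I+X)^{-1}H_{sr}Q^{1/2}.$$

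Omitting the half-duplex factor, the MI and the MSE of the Wiener filter are

$$\mathrm{MI}=\log\det(I+\Omega),\qquad \mathrm{MSE}=\operatorname{tr}(I+\Omega)^{-1}.$$

As in [1], the destination knows the end-to-end channel and noise covariance.

### B. Imperfect CSI Model

The relay knows only that

$$H_{sr}=\hat H_{sr}+\Delta_{sr},\quad \|\Delta_{sr}\|\le\epsilon_{sr},\qquad H_{rd}=\hat H_{rd}+\Delta_{rd},\quad \|\Delta_{rd}\|\le\epsilon_{rd}.$$

Let $\sigma_1\ge\dots\ge\sigma_{n_1}$ and $\tau_1\ge\dots\ge\tau_{n_2}$ be the singular values of $\hat H_{sr}$ and $\hat H_{rd}$. Here $n_1=\min\{N_s,N_r\}$ and $n_2=\min\{N_r,N_d\}$. By unitary invariance we work in singular vector coordinates, so that both nominal channels are diagonal. Define

$$d_i=(\sigma_i-\epsilon_{sr})_+,\qquad h_k=(\tau_k-\epsilon_{rd})_+ .$$

Three admissible diagonal channels will be used:

- $H_{sr}^+$, with entries $\sigma_i+\epsilon_{sr}$;
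- $H_{sr}^-$, with entries $d_i$;
- $H_{rd}^-$, with entries $h_k$.

We assume $d_1h_1>0$, since otherwise an admissible error removes a hop.

### C. Problem Formulation

A precoder is *feasible* if

$$\operatorname{tr}F(I+H_{sr}QH_{sr}^H)F^H\le P_r\quad\text{for all admissible }\Delta_{sr}.\tag{1}$$

The design problems are

$$\max_{F\text{ feasible}}\ \min_{\Delta_{sr},\Delta_{rd}}\mathrm{MI},\tag{2}$$

$$\min_{F\text{ feasible}}\ \max_{\Delta_{sr},\Delta_{rd}}\mathrm{MSE}.\tag{3}$$

An *eigenmode precoder* has the form $F=\sum_{(i,k)\in\mathcal M}f_i\,e_ke_i^T$, where $\mathcal M$ is a partial matching of first-hop modes $i$ to second-hop modes $k$. A pair is *in use* if $f_i\neq0$. With extrema taken over the modes in use, define

$$\kappa_{sr}=\frac{\epsilon_{sr}\sigma_{\max}}{\sigma_{\min}^2},\qquad \kappa_{rd}=\frac{\epsilon_{rd}\tau_{\max}}{\tau_{\min}^2}.$$

For a white source, put

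$$a_i=\gamma d_i^2,\qquad b_i=1+\gamma(\sigma_i+\epsilon_{sr})^2,\qquad f_i=\sqrt{p_i/b_i}.\tag{4}$$

Row $i$ of $H_{sr}$ has norm at most $\sigma_i+\epsilon_{sr}$, with equality at $H_{sr}^+$. Hence the eigenmode precoder is feasible exactly when $\sum p_i\le P_r$. At $(H_{sr}^-,H_{rd}^-)$, the pair $(i,k)$ has SNR

$$\rho_{ik}(p_i)=\frac{a_ip_ih_k^2}{b_i+p_ih_k^2}.$$

## III. Worst-Case MI Maximization for a White Source

In this section and the next, $Q=\gamma I$. We first bound the performance of arbitrary precoders, and then show when the bound is attained.

*Proposition 1:* For all error radii, the optimal value of (2) is at most

$$\mathrm{MI}^\star=\sum_{i\le\min\{n_1,n_2\}}\log\big(1+\rho_{ii}(p_i)\big),$$

where $p_i=0$ if $d_ih_i=0$, and otherwise

$$p_i=\frac{b_i}{2(1+a_i)h_i^2}\left(\sqrt{a_i^2+\frac{4\mu a_i(1+a_i)h_i^2}{b_i}}-a_i-2\right)_+ .\tag{5}$$

The constant $\mu>0$ is fixed by $\sum p_i=P_r$.

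*Proof:* See Appendix II. ■

We have $p_i>0$ exactly when $\mu h_i^2a_i/b_i>1$. The ratio $a_i/b_i$ is nonincreasing in $i$, so the modes in use are $1,\dots,m$ for some $m$.

The next lemma controls noise enhancement over an uncertainty ball.

*Lemma 1:* Let $\Lambda$ be a square diagonal matrix with entries $\lambda_i>\epsilon$. Put $D=\Lambda-\epsilon I$ and $\kappa=\epsilon\lambda_{\max}/\lambda_{\min}^2$. For $\|H-\Lambda\|\le\epsilon$, let $K=D(H^HH)^{-1}D$.

a) If $\kappa\le1$, every diagonal entry of $K$ is at most 1.

b) If $\kappa\le1/6$, every column of $K$ has norm at most 1.

*Proof:* See Appendix III. ■

*Theorem 1:* Let $F^\star=\sum_{i\le m}\sqrt{p_i/b_i}\,e_ie_i^T$, with $p_i$ given by (5). If

$$\epsilon_{rd}\le\tau_m^2/\tau_1,\tag{6}$$

then $F^\star$ solves (2) and the optimal value is $\mathrm{MI}^\star$. No condition on $\epsilon_{sr}$ is required.

*Proof:* We begin with a reduction that applies to any eigenmode precoder using $m$ pairs with $d_ih_k>0$. Let $H_1$ and $H_2$ be the principal submatrices of $H_{sr}$ and $H_{rd}$ on the modes in use, listed pair by pair. Let $F_0=\operatorname{diag}(f_i)$ and

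$$R=\gamma H_1H_1^H,\qquad N=I+F_0^{-1}(H_2^HH_2)^{-1}F_0^{-1}.\tag{7}$$

If $H_1H_1^H$ and $H_2^HH_2$ are replaced by the corresponding principal submatrices of $H_{sr}H_{sr}^H$ and $H_{rd}^HH_{rd}$, the eigenvalues of $N^{-1}R$ become the nonzero eigenvalues of $\Omega$. These replacements increase $R$ and decrease $N$. Hence the $m$ largest eigenvalues of $\Omega$ are at least those of $N^{-1}R$.

For $A\succ0$, the $i$th Cholesky pivot is

$$\pi_i(A)=\min\{x^HAx:\ x_i=1,\ x_j=0\text{ for }j>i\}.$$

It is superadditive in $A$, it is at most $A_{ii}$, and $\det A=\prod_i\pi_i(A)$.

Now take $F=F^\star$. Every $x$ in the minimum satisfies

$$\|H_1^Hx\|\ge(\sigma_i-\epsilon_{sr})\|x\|\ge d_i,$$

so $\pi_i(R)\ge a_i$. By (6) and Lemma 1a, $N_{ii}\le1+b_i/(p_ih_i^2)$. Therefore

$$\mathrm{MI}\ge\sum_{i\le m}\log\frac{\pi_i(N+R)}{\pi_i(N)}\ge\sum_{i\le m}\log\Big(1+\frac{a_i}{N_{ii}}\Big)\ge\mathrm{MI}^\star$$

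for all admissible errors. Proposition 1 completes the proof. ■

Two comments are in order.

- The enlarged channel $H_{sr}^+$ sets the power, and the reduced channel $H_{sr}^-$ sets the rate. As $\gamma\to\infty$, $\rho_{ii}(p)\to\theta_i^2h_i^2p$, where
$$\theta_i=\frac{d_i}{\sigma_i+\epsilon_{sr}}.$$
Thus imperfect CSIR scales the useful relay power of mode $i$ by $\theta_i^2$, however strong the source is.

- For $\epsilon_{sr}=0$, formula (5) is that of [1, Theorem 1], which is stated without (6). The proof there applies [13, 3.A.8] to a Schur-convex function where Schur-concavity is needed, so we have not used it.

Condition (6) cannot simply be deleted. Take two antennas per node, $\epsilon_{sr}=0$ and $\tau_2^2/\tau_1<\epsilon_{rd}<\tau_2$. For $x=(1,t)^T$ with small $t\ne0$, we have $\|\hat H_{rd}x\|-\epsilon_{rd}\|x\|<h_1$. A rank-one error then gives

$$\chi=[(H_{rd}^HH_{rd})^{-1}]_{11}>h_1^{-2}.$$

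As $\sigma_1\to\infty$ and then $P_r\to\infty$, the MI of $F^\star$ at this channel is $\log(p_1b_2/\chi)+o(1)$. This falls short of $\mathrm{MI}^\star=\log(p_1b_2h_1^2)+o(1)$.

## IV. Worst-Case MSE Minimization for a White Source

For the MSE, pairing the modes in order is no longer always best. We therefore compare an arbitrary precoder with a randomly chosen matching.

*Proposition 2:* For all error radii, the optimal value of (3) is at least

$$\mathrm{MSE}^\star=N_s-\max_{\mathcal M}\sum_{(i,k)\in\mathcal M}\frac{\rho_{ik}(p_i)}{1+\rho_{ik}(p_i)}.\tag{8}$$

The maximum is over nonempty matchings whose pairs satisfy $d_ih_k>0$. For each matching,

$$p_i=\frac{\big(\nu h_k\sqrt{a_ib_i}-b_i\big)_+}{(1+a_i)h_k^2},\tag{9}$$

with $\nu>0$ fixed by $\sum p_i=P_r$.

*Proof:* See Appendix IV. ■

*Theorem 2:* Consider the eigenmode precoder given by a maximizing matching in (8) and the powers (9). Suppose that either

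a) $\kappa_{sr}\le1/6$ and $\kappa_{rd}\le1/6$, or

b) one error radius is zero and the other hop has $\kappa\le1$.

Then this precoder solves (3), and the optimal value is $\mathrm{MSE}^\star$.

*Proof:* See Appendix V. ■

*Corollary 1:* Let $N_s=N_r=N_d=n\ge2$, with

$$\sigma_1>\dots>\sigma_n>\epsilon_{sr}>0,\qquad \tau_1>\dots>\tau_n>\epsilon_{rd}.$$

Suppose a) or b) holds with all modes in use. For all sufficiently large $\gamma$, and then all sufficiently large $P_r$, the unique optimal matching is the reversal $k=n+1-i$.

*Proof:* For large $P_r$, an optimal matching is a permutation $k(i)$ with all powers positive. By (9), its MSE is

$$\sum_i\frac1{1+a_i}+\frac{\big(\sum_iu_i/h_{k(i)}\big)^2}{P_r+O(1)},\qquad u_i=\frac{\sqrt{a_ib_i}}{1+a_i}.$$

As $\gamma\to\infty$, $u_i\to1/\theta_i$, which is strictly increasing in $i$. The sequence $1/h_k$ is also strictly increasing. The rearrangement inequality gives the claim. ■

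These results have two practical consequences.

- The pairing can matter considerably. Take $\sigma=(4,2)$, $\epsilon_{sr}=1$, $\tau=(10,1)$ and $\epsilon_{rd}=0$. In the limit of Corollary 1, the classical pairing needs $(95/59)^2$ times the relay power for the same MSE, a loss of 4.1 dB.

- For fixed $\nu$, maximizing the Lagrangian of (8) is an assignment problem with weights $\big(\sqrt{a_i}-\sqrt{b_i}/(\nu h_k)\big)_+^2/(1+a_i)$. Its solution maximizes (8) at the total power given by (9). Sweeping $\nu$ need not reach every $P_r$.

## V. Non-White Sources

### A. Joint Source and Relay Design

Let $\mathrm{MI}_{\rm joint}$ be the value of (2) when $Q$ is also optimized subject to $\operatorname{tr}Q\le P_s$. Let $\mathrm{MI}_{\rm eig}$ be the value when $Q$ must be diagonal and $F$ must be an eigenmode precoder. Any powers, any matching and any choice of singular vectors are allowed. With perfect CSI the two values coincide [4].

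*Theorem 3:* Let $N_s=N_r=N_d=n\ge2$, $0<\epsilon_{sr}<\sigma_n<\sigma_1$ and $0\le\epsilon_{rd}<\tau_n$. Then

$$\liminf_{P_r\to\infty}\ \liminf_{P_s\to\infty}\ P_r\,(\mathrm{MI}_{\rm joint}-\mathrm{MI}_{\rm eig})\ \ge\ \frac{n}{9h_1^2}\Big(\frac1{\theta_n}-\frac1{\theta_1}\Big)^2>0 .$$

*Proof:* See Appendix VI. ■

In the improving design, the source mixes two modes by a non-unitary matrix and the relay undoes the mixing. Asymptotically this costs no worst-case relay power. At the reduced channel it leaves a non-normal matrix, whose singular values give a larger MI than its eigenvalues would. The gain we prove is small, but it is positive for arbitrarily small $\epsilon_{sr}>0$.

### B. A Fixed Source with Unequal Powers

With perfect CSIR, a fixed $Q$ can be absorbed into $H_{sr}$. With imperfect CSIR this distorts the uncertainty ball, and the problem becomes intractable.

*Theorem 4:* There are constants $c>0$ and $\delta\in(0,1)$ with the following property. Consider instances in which $H_{rd}=I$ is known exactly, $\epsilon_{sr}=1$, and $Q$ is diagonal in antenna coordinates with entries $1$ and $\delta^2$. For each of (2) and (3), it is NP-hard

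- to approximate the optimal value within $cN_r$, and
- to find a feasible precoder whose worst-case performance is within $cN_r$ of optimal.

The hard instances have $\|\hat H_{sr}\|=O(1)$, entries of $O(\log N_r)$ bits, and optimal values $O(N_r)$. Hence neither problem has a polynomial-time approximation scheme unless P = NP.

*Proof:* See Appendix VII. ■

## VI. Conclusions

We studied worst-case AF MIMO relaying with errors on both hops. For a white source, and under explicit conditions on the radii, eigenmode relaying is globally optimal for the MI and the MSE, although the MSE may require a different pairing. For other sources, imperfect CSIR can make eigenmode transmission suboptimal and makes relay design NP-hard to approximate.

Several questions remain open: the white-source optimum outside the stated conditions, an efficient rule for the MSE matching at every power, and the exact joint optimum. We have also not treated a destination whose equalizer must be fixed in advance.

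## Appendix I: Matrix Inequalities

We use the following standard facts [13].

(F1) For $A,B\succeq0$,
$$\det(I+AB)\le\prod_i\big(1+\lambda_i^\downarrow(A)\lambda_i^\downarrow(B)\big),\qquad \operatorname{tr}AB\ge\sum_i\lambda_i^\downarrow(A)\lambda_i^\uparrow(B),$$
where the arrows indicate the ordering of the eigenvalues.

(F2) The sum of the $l$ smallest eigenvalues is superadditive on Hermitian matrices (Ky Fan).

(F3) The sum of the $l$ largest squared singular values of a square matrix is at least the sum of its $l$ largest squared eigenvalue moduli (Weyl).

(F4) If $w_1\ge w_2\ge\dots\ge0$ and all initial partial sums of $(z_i)$ are nonnegative, then $\sum w_iz_i\ge0$.

(F5) A doubly substochastic matrix is a convex combination of incidence matrices of partial matchings.

*Lemma 2:* For conformable $A$ and $B$,
$$\sum_{k\le\operatorname{rank}B}\frac{s_k(AB)^2}{s_k(B)^2}\le\|A\|_F^2 .$$
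The same holds with $BA$ in place of $AB$.

*Proof:* Let $B=U\Sigma V^H$ be a compact singular value decomposition (SVD), and put $A'=AU\Sigma$. Then $A'$ has the nonzero singular values of $AB$, and

$$\|A\|_F^2\ge\|AU\|_F^2=\operatorname{tr}(A'^HA'\Sigma^{-2}).$$

Apply (F1). For $BA$, take adjoints. ■

## Appendix II: Proof of Proposition 1

Extend (4) by $a_i=0$ and $b_i=1$ for $n_1<i\le N_r$. Put $B=\operatorname{diag}(b_i)$ and $\xi_i=a_i/b_i$. Both $b_i$ and $\xi_i$ are nonincreasing.

Let $F$ be feasible and set $T=FB^{1/2}$. Constraint (1) at $H_{sr}^+$ gives $\|T\|_F^2\le P_r$. Let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $Z=(H_{rd}^-T)^H(H_{rd}^-T)$. By Lemma 2,

$$\sum_{k:\,h_k>0}x_k/h_k^2\le P_r,\tag{10}$$

and all other $x_k$ vanish.

Suppose first that $Z\succ0$. At $(H_{sr}^-,H_{rd}^-)$ we have $X=B^{-1/2}ZB^{-1/2}$. By (F1),

$$\mathrm{MI}=\log\det\big(I+\operatorname{diag}(\xi_i)(B^{-1}+Z^{-1})^{-1}\big)\le\sum_i\log(1+\xi_i/\lambda_i),$$

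where $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $B^{-1}+Z^{-1}$.

Put $\ell_i=1/b_i+1/x_i$. By (F2), the initial partial sums of $\lambda_i-\ell_i$ are nonnegative. Convexity gives

$$\log(1+\xi_i/\ell_i)-\log(1+\xi_i/\lambda_i)\ge\frac{\xi_i}{\lambda_i(\lambda_i+\xi_i)}(\lambda_i-\ell_i).$$

The coefficients on the right are nonnegative and nonincreasing. Hence (F4) yields

$$\mathrm{MI}\le\sum_i\log(1+\xi_i/\ell_i)=\sum_i\log\Big(1+\frac{a_ix_i}{b_i+x_i}\Big).$$

This inequality extends to singular $Z$ by continuity.

Finally, substitute $x_i=p_ih_i^2$ and maximize this concave function subject to (10). For $p_i>0$, the optimality condition is

$$\big(b_i+(1+a_i)x_i\big)(b_i+x_i)=\mu a_ib_ih_i^2,$$

whose solution is (5). ■

## Appendix III: Proof of Lemma 1

The case $\epsilon=0$ is trivial, so let $\epsilon>0$. Fix $i$ and put

$$d=\lambda_i-\epsilon,\qquad y=d\,H^{-H}e_i,\qquad \eta=y-e_i .$$

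Then $K_{ii}=\|y\|^2$. Define

$$\beta=1-K_{ii}=-2\operatorname{Re}\eta_i-\|\eta\|^2 .$$

From $H^Hy=de_i$ we get $\|\Lambda\eta+\epsilon e_i\|\le\epsilon\|y\|$. Squaring and eliminating $\operatorname{Re}\eta_i$ gives

$$\epsilon d\,\beta\ge\|\Lambda\eta\|^2-\epsilon\lambda_i\|\eta\|^2\ge(1-\kappa)\lambda_{\min}^2\|\eta\|^2.\tag{11}$$

This proves a).

Now let $\kappa\le1/6$. Then (11) gives $\|\eta\|^2\le\beta/5$. Also $\epsilon\le\lambda_{\min}/6$, so

$$\epsilon/d\le1/5,\qquad \|DH^{-1}\|\le\|\Lambda H^{-1}\|\le6/5 .$$

Put $E=H-D$. Then $\|E-\epsilon I\|\le\epsilon$ and $E^Hy=-D\eta$. Hence

$$\|Ey\|^2\le2\epsilon\operatorname{Re}y^HEy\le-2\epsilon d\operatorname{Re}\eta_i=\epsilon d(\beta+\|\eta\|^2)\le\tfrac6{25}d^2\beta .$$

We have $Ke_i-e_i=DH^{-1}(\eta-Ee_i/d)$ and $\|Ee_i\|\le\|Ey\|+2\epsilon\|\eta\|$. Therefore

$$\|Ke_i-e_i\|\le\frac65\Big(\frac{7}{5\sqrt5}+\frac{\sqrt6}5\Big)\sqrt\beta\le\sqrt{2\beta}.$$

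It follows that $\|Ke_i\|^2=\|Ke_i-e_i\|^2+1-2\beta\le1$. ■

## Appendix IV: Proof of Proposition 2

Keep the notation of Appendix II, and put $\alpha_i=(1+a_i)/b_i$. Let $G$ be the Wiener filter at $(H_{sr}^-,H_{rd}^-)$, and let $M=GH_{rd}^-T$. At these channels,

$$\mathrm{MSE}=N_s+\sum_{i\le N_r}\alpha_i\|Me_i\|^2-2\sum_{i\le n_1}\sqrt{\xi_i}\operatorname{Re}M_{ii}+\|G\|_F^2 .$$

Take a compact SVD $M=\sum_km_ku_kv_k^H$ with $m_1\ge m_2\ge\cdots$. Lemma 2 gives $\sum_km_k^2/x_k\le\|G\|_F^2$. With (10) and the Cauchy–Schwarz inequality,

$$\|G\|_F^2\ge\frac1{P_r}\Big(\sum_k\frac{m_k}{h_k}\Big)^2.$$

By (F5), there is a random partial matching $\mathcal M$ that contains $(i,k)$ with probability $|u_k(i)|^2$, for $i\le n_1$. When this probability is positive, set

$$w_{ik}=m_k\,|v_k(i)|\,/\,|u_k(i)| .$$

Then

$$\mathbb E\sum_{\mathcal M}\alpha_iw_{ik}^2\le\sum_i\alpha_i\|Me_i\|^2,\qquad \mathbb E\sum_{\mathcal M}\sqrt{\xi_i}\,w_{ik}\ge\sum_i\sqrt{\xi_i}\,|M_{ii}| .$$

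The weight attached to mode $k$, taken as zero when $k$ is unmatched, has second moment at most $m_k^2$. Minkowski's inequality therefore gives

$$\mathbb E\Big(\sum_{\mathcal M}\frac{w_{ik}}{h_k}\Big)^2\le\Big(\sum_k\frac{m_k}{h_k}\Big)^2 .$$

Consequently, some matching satisfies

$$\mathrm{MSE}\ge N_s+\sum_{\mathcal M}\big(\alpha_iw_{ik}^2-2\sqrt{\xi_i}\,w_{ik}\big)+\frac1{P_r}\Big(\sum_{\mathcal M}\frac{w_{ik}}{h_k}\Big)^2 .$$

Discard the pairs with $w_{ik}=0$. If none remain, the claim is immediate. Otherwise choose $p_i$ proportional to $w_{ik}/h_k$, with sum $P_r$. The last term becomes $\sum_{\mathcal M}w_{ik}^2/(p_ih_k^2)$. Bounding each resulting quadratic by its minimum gives

$$\mathrm{MSE}\ge N_s-\sum_{\mathcal M}\frac{\xi_i}{\alpha_i+1/(p_ih_k^2)}=N_s-\sum_{\mathcal M}\frac{\rho_{ik}(p_i)}{1+\rho_{ik}(p_i)} .$$

The last sum is concave in the powers, and its optimality conditions give (9). ■

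## Appendix V: Proof of Theorem 2

Index the $m$ pairs in use by $j$, and write $a_j,d_j,f_j,h_j$ for the parameters of pair $j$. Order the pairs so that the inverse SNRs

$$r_j=\frac1{a_j}+z_j^2,\qquad z_j=\frac1{\sqrt{a_j}\,f_jh_j},$$

are nondecreasing. With $R$ and $N$ as in (7), let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $R^{-1}N$. Then

$$\mathrm{MSE}\le N_s-m+\sum_j\phi(\lambda_j),\qquad \phi(x)=\frac{x}{1+x}.$$

Fix $l\le m$, and let $[\cdot]$ denote the leading $l\times l$ block. Eigenvalue interlacing and $[R]\succeq\gamma[H_1][H_1]^H$ give

$$\sum_{j\le l}\lambda_j\le\operatorname{tr}\big([R]^{-1}[N]\big)\le\sum_{j\le l}\frac{K'_{jj}}{a_j}+\sum_{j,j'\le l}z_jz_{j'}|K'_{jj'}||K''_{jj'}|,\tag{12}$$

where

$$K'=\operatorname{diag}(d_j)\big([H_1][H_1]^H\big)^{-1}\operatorname{diag}(d_j),\qquad K''=\operatorname{diag}(h_j)(H_2^HH_2)^{-1}\operatorname{diag}(h_j).$$

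Lemma 1 applies to $[H_1]^H$ and $H_2$, because passing to a subset of modes does not increase $\kappa$. In particular $K'_{jj}\le1$.

We also have $\sum_{j'\le l}|K'_{jj'}||K''_{jj'}|\le1$ for every $j$. In case a), this follows from Lemma 1b and Cauchy–Schwarz. In case b), one of the two matrices is the identity, and Lemma 1a suffices.

Using $z_jz_{j'}\le(z_j^2+z_{j'}^2)/2$ in (12), we obtain

$$\sum_{j\le l}\lambda_j\le\sum_{j\le l}r_j\quad\text{for all }l\le m .$$

Since $\phi$ is increasing and concave, (F4) gives

$$\sum_j\big(\phi(r_j)-\phi(\lambda_j)\big)\ge\sum_j\phi'(r_j)(r_j-\lambda_j)\ge0 .$$

Thus $\mathrm{MSE}\le\mathrm{MSE}^\star$ for all admissible errors. Proposition 2 completes the proof. ■

## Appendix VI: Proof of Theorem 3

Put

$$p=P_r/n,\qquad L=\sum_i\log(p\,\theta_i^2h_i^2),\qquad c_0=\sum_i\theta_i^{-2}h_i^{-2}.$$

*Eigenmode designs.* Extend the matching to a permutation $k(i)$ by adding zero gains. Let $p_i$ be the relay power spent on mode $i$ at $H_{sr}^+$, so that $\sum p_i\le P_r$. At the reduced channels, the SNR of mode $i$ is at most $p_ig_i$, where $g_i=\theta_i^2h_{k(i)}^2$.

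Rearrangement gives $\sum1/g_i\le c_0$. The arithmetic-geometric mean inequality, applied to the numbers $p_i+1/g_i$, then yields

$$\mathrm{MI}_{\rm eig}\le L+n\log\Big(1+\frac{c_0}{np}\Big)\le L+\frac{c_0}p\tag{13}$$

for every $P_s$.

*A mixing design.* Let $S=I+\frac13e_1e_n^T$. Its condition number $\omega$ satisfies $\omega+1/\omega=19/9$, so $\omega^2<2$. With $U$ unitary, take

$$Q=\gamma SS^H,\qquad \gamma=\frac{P_s}{\|S\|_F^2},\qquad F=\sqrt{p'/\gamma}\;US^{-1}(H_{sr}^+)^{-1}.$$

Put $A=S^{-1}(H_{sr}^+)^{-1}H_{sr}S$. The relay power is $p'\big(\|A\|_F^2+O(1/\gamma)\big)$.

Write $H_{sr}=H_{sr}^+-E$ and $J=(H_{sr}^+)^{-1}E$. Since $\|E-\epsilon_{sr}I\|\le\epsilon_{sr}$, row $i$ of $E$ has squared norm at most $2\epsilon_{sr}\operatorname{Re}E_{ii}$. As $2\epsilon_{sr}<\sigma_i+\epsilon_{sr}$, it follows that $\|J\|_F^2\le\operatorname{Re}\operatorname{tr}J$. Hence

$$\|A\|_F^2=n-2\operatorname{Re}\operatorname{tr}J+\|S^{-1}JS\|_F^2\le n-(2-\omega^2)\operatorname{Re}\operatorname{tr}J\le n .$$

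The design is therefore feasible with $p'\to p$ as $P_s\to\infty$.

*Its worst-case MI.* As $P_s\to\infty$, the MI converges, uniformly in the errors, to

$$\log\det(I+pC^HC)=n\log p+\log|\det C|^2+\frac{\|C^{-1}\|_F^2}p+O(p^{-2}),$$

where $C=H_{rd}UA$. The remainder is also uniform.

On each uncertainty ball, the reduced channel $D$ is the unique minimizer of $|\det H|$. To see this, put $E'=D^{-1/2}(H-D)D^{-1/2}$. Then $E'+E'^H\succeq0$, so

$$|\det(I+E')|^2\ge\det(I+E'^HE'),$$

which exceeds 1 unless $E'=0$.

By compactness, the worst channels converge to the reduced ones as $p\to\infty$. The limiting worst-case MI is thus

$$L+\frac{c_1}p+o(1/p),\qquad c_1=\|(H_{rd}^-UA_0)^{-1}\|_F^2,\qquad A_0=S^{-1}\operatorname{diag}(\theta_i)S .$$

Choose $U^H$ to be the left singular matrix of $A_0$. Then $c_1=\sum_ih_i^{-2}s_i(A_0)^{-2}$. Now

$$A_0^{-1}=\operatorname{diag}(\theta_i^{-1})+\tfrac13(\theta_1^{-1}-\theta_n^{-1})e_1e_n^T .$$

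By (F3), each tail sum $\sum_{i\ge l}\big(s_i(A_0)^{-2}-\theta_i^{-2}\big)$ is nonnegative. For $l=1$ it equals $(\theta_n^{-1}-\theta_1^{-1})^2/9$. Since $h_i^{-2}$ is nondecreasing, summation by parts gives

$$c_1-c_0\ge\frac{(\theta_n^{-1}-\theta_1^{-1})^2}{9h_1^2}.$$

Comparison with (13) proves the theorem. ■

## Appendix VII: Proof of Theorem 4

Notation in this appendix is local, and all unnamed constants are absolute. We use two published results.

(R1) For some $c>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $c$ of the edges monochromatic [14].

(R2) The Cayley graphs of $SL_2(\mathbb F_p)$ with generators $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ are expanders, by Selberg's theorem [15, Sec. 4.4]. Equivalently, in every unitary representation, the distance from a vector to its group average is at most a constant times its larger displacement by the two generators.

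Encoding constraints through incidences of subspaces, as in Step 1, is in the spirit of [16].

### Step 1: From graphs to projections

Take the Cartesian product of the graph in (R1) with a triangle. It is 7-regular on $N$ vertices, and we may assume $N$ is large. Its independent sets are the partial proper colorings of the original graph. The two cases become:

- YES: the vertices split into three independent sets of size $N/3$.
- NO: every independent set has size at most $(1/3-c')N$, for a constant $c'>0$.

Choose a power of two $L\in[N,2N)$ and a prime $p\in(L,2L)$. Put $D=p+1$ and $m=ND$. On $\mathbb C^N\otimes\mathbb C^D$, define the following matrices.

- $V_1$ and $V_2$ act on the second factor by the permutations $x\mapsto x+1$ and $x\mapsto-1/x$ of the projective line over $\mathbb F_p$.
- $V_3=\bigoplus_vZ_v$. Here $Z_v$ is diagonal and contains row $v$ of a Hadamard matrix of order $L$, padded with ones. Thus $\|Z_u-Z_v\|_F^2=2L\ge D$ for $u\ne v$.
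- $\Gamma=\frac17\mathrm{Adj}\otimes I$, where $\mathrm{Adj}$ is the adjacency matrix.

For $1\le g<h\le6$, set

$$\Gamma_{12}=\Gamma,\qquad \Gamma_{1h}=I\ \ (h\ge3),\qquad \Gamma_{23}=I,\qquad \Gamma_{2,3+j}=V_j\ \ (j=1,2,3),$$

and $\Gamma_{gh}=0$ otherwise. The Hermitian matrix of order $k=6m$ with diagonal blocks $I$ and upper blocks $\Gamma_{gh}/10$ is at least $I/2$. Write its square root as $[J_1,\dots,J_6]$. Each $J_g$ is an isometry, and $J_g^HJ_h=\Gamma_{gh}/10$. Put $E_g=J_gJ_g^H$ and $E_0=I$.

A *resolution* is a tuple $P=(P_0,\dots,P_6)$ of orthogonal projections with sum $I_k$ and ranks

$$r_0=8m/3,\qquad r_1=r_2=m/3,\qquad r_3=\dots=r_6=2m/3 .$$

Its defect is $\operatorname{def}(P)=\sum_g\operatorname{tr}P_g(I-E_g)$. In both cases, define

$$\bar P_g=(r_g/m)E_g\ \ (g\ge1),\qquad \bar P_0=I-\sum_{g\ge1}\bar P_g .$$

This tuple has traces $r_g$ and defect zero.

*Lemma 3:* In the YES case, $\bar P$ is an average of resolutions. In the NO case, every resolution has defect at least $\zeta m$, for a constant $\zeta>0$.

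*Proof:* For a vertex set $\mathcal I$, let $R_{\mathcal I}=\operatorname{diag}(1_{\mathcal I})\otimes I$. It commutes with every $V_j$. If $\mathcal I$ is independent, then also $R_{\mathcal I}\Gamma R_{\mathcal I}=0$.

In the YES case, each of the three sets therefore gives a resolution, with $P_g=J_gR_{\mathcal I}J_g^H$ for $g=1,2$ and $P_g=J_g(I-R_{\mathcal I})J_g^H$ for $g\ge3$. Their average is $\bar P$.

Now suppose a resolution has defect less than $\zeta m$. Write $X\approx Y$ when

$$\|X-Y\|_F^2=O\big((\zeta+1/D)m\big).$$

For $g\ge1$, let $P_g=U_gU_g^H$ with $U_g$ an isometry. Let $T_g$ be an isometric polar factor of $J_g^HU_g$. In terms of the singular values $s_i\le1$ of $J_g^HU_g$,

$$\|U_g-J_gT_g\|_F^2=2\sum_i(1-s_i)\le2\sum_i(1-s_i^2)=2\operatorname{tr}P_g(I-E_g).$$

Since $U_g^HU_h=0$, the projections $R_g=T_gT_g^H$ satisfy $R_g\Gamma_{gh}R_h\approx0$.

When $r_g+r_h=m$, we have $\|R_g+R_h-I\|_F^2=2\|R_gR_h\|_F^2$. With $R=R_1$, the identity blocks therefore give $R_h\approx I-R$ for $h\ge3$, and $R_2\approx R$. The remaining blocks give

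$$R\Gamma R\approx0,\qquad RV_j(I-R)\approx0 .$$

Because $V_j$ is unitary, $\|RV_j-V_jR\|_F^2=2\|RV_j(I-R)\|_F^2$. Hence $RV_j\approx V_jR$.

Apply (R2) to the conjugation action on $m\times m$ matrices. The group is doubly transitive on the projective line. The average of $R$ therefore has the form

$$R'\otimes(I-\Pi)+R''\otimes\Pi,\qquad 0\preceq R',R''\preceq I,$$

where $\Pi$ projects onto constant vectors. Since $\|R'-R''\|_F^2\le N=m/D$, we get $R\approx R'\otimes I$.

The commutator of $R'\otimes I$ with $V_3$ has squared Frobenius norm at least $D\sum_{u\ne v}|R'_{uv}|^2$. So $R\approx\operatorname{diag}(x_v)\otimes I$, where $x_v=R'_{vv}\in[0,1]$.

As $R^2=R$, we have $\operatorname{diag}(x_v-x_v^2)\otimes I\approx0$. Rounding $x_v$ to $\{0,1\}$ changes it by at most $2(x_v-x_v^2)$. Thus $R\approx R_{\mathcal I}$ for some set $\mathcal I$.

From $\operatorname{tr}R=m/3$, we obtain $|\mathcal I|\ge\big(1/3-O(\sqrt{\zeta+1/D})\big)N$. From $R\Gamma R\approx0$, the set $\mathcal I$ spans $O((\zeta+1/D)N)$ edges. Delete one endpoint of each such edge. For small $\zeta$ and large $N$, the remaining independent set contradicts the NO case. ■

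### Step 2: From projections to received covariances

For $0\le g,j\le6$, put

$$\lambda_g=8+g,\qquad \mu_j=1+j,\qquad w_{gj}=\frac{\lambda_g\mu_j}{\lambda_g-\mu_j}.$$

The matrix $w$ is a scaled Cauchy matrix, so it is invertible. Choose a constant $\ell$ such that

$$M_j=\ell I+\sum_g(w^{-1})_{jg}E_g\succeq I\quad\text{for all }j .$$

For a small constant $t>0$, let $C_j=tM_j^{1/2}$. Define

$$C=[0;C_0;\dots;C_6]\in\mathbb C^{8k\times k},\qquad A_0=\operatorname{diag}(\lambda_gI_{r_g}),\qquad A=\operatorname{diag}(A_0,\mu_0I_k,\dots,\mu_6I_k).$$

For every Hermitian tuple $P$ with traces $r_g$, the choice of $M_j$ gives

$$\operatorname{tr}A_0+\sum_{g,j}w_{gj}\operatorname{tr}(P_gC_j^2)=\Phi_0-t^2\operatorname{def}(P),\tag{14}$$

where $\Phi_0$ does not depend on $P$.

Consider $\Phi(X)=\operatorname{tr}(C+X)^HA(C+X)$ for $\|X\|\le1$. By convexity, its maximum is attained at an isometry. Every isometry can be written as

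$$X=[X_*;X_0;\dots;X_6],\qquad X_*=U^H\Big(I-\sum_jX_j^HX_j\Big)^{1/2},$$

with $U$ unitary. Then $UA_0U^H=\sum_g\lambda_gP_g$ for a resolution $P$, and

$$\Phi(X)=\operatorname{tr}A_0+\sum_{g,j}\Big(\mu_j\|(C_j+X_j)P_g\|_F^2-\lambda_g\|X_jP_g\|_F^2\Big).$$

Each summand is at most $w_{gj}\operatorname{tr}(P_gC_j^2)$, with equality when

$$X_jP_g=\frac{\mu_j}{\lambda_g-\mu_j}\,C_jP_g.\tag{15}$$

By (14) and Lemma 3, in the NO case

$$\max_{\|X\|\le1}\Phi(X)\le\Phi_0-t^2\zeta m.\tag{16}$$

For small $t$, equation (15) defines isometries $X$ for every resolution $P$. Average $(C+X)(C+X)^H$ over all $U$ that produce $P$, using Haar measure on each of the seven blocks. The result is a block diagonal matrix $\Sigma(P)$. Its upper $k\times k$ part is

$$\operatorname{diag}_g\Big(\Big[1-\frac1{r_g}\sum_j\frac{\mu_j^2\operatorname{tr}(P_gC_j^2)}{(\lambda_g-\mu_j)^2}\Big]I_{r_g}\Big),$$

and the $(j,j')$ block of its lower part is

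$$\sum_g\frac{\lambda_g^2\,C_jP_gC_{j'}}{(\lambda_g-\mu_j)(\lambda_g-\mu_{j'})}.$$

These expressions are affine in $P$. We can therefore compute $\bar\Sigma=\Sigma(\bar P)$ without knowing a coloring. It has two properties.

- In both cases $\operatorname{tr}A\bar\Sigma=\Phi_0$, because $\operatorname{tr}A\Sigma(P)$ equals the left side of (14).
- In the YES case, $\bar\Sigma$ is an average of matrices $(C+X)(C+X)^H$ with $\|X\|\le1$.

Put $S=I+\bar\Sigma$. Fix $t$ small enough that also $\|C\|\le1$ and $I/2\preceq S\preceq3I$.

### Step 3: The relay instance

Let $N_r=N_d=8k$, $N_s=9k$, $H_{rd}=I$ and $\epsilon_{sr}=1$. For a small constant $\delta$, take

$$\hat H_{sr}=[\,C,\ \delta^{-1}S^{1/2}\,],\qquad Q=\operatorname{diag}(I_k,\ \delta^2I_{8k}).$$

Then $H_{sr}Q^{1/2}=[C+\Delta_1,\ S^{1/2}+\delta\Delta_2]$, where $\Delta_{sr}=[\Delta_1,\Delta_2]$.

Call either $\mathrm{MI}$ or $N_s-\mathrm{MSE}$ the *gain*. Each is a sum of $\psi(x)$ over the eigenvalues $x$ of $\Omega$, where $\psi$ is increasing and $x-x^2\le\psi(x)\le x$. The error $[-C,0]$ shows that the worst-case gain of any $F$ is at most $\operatorname{tr}FSF^H$.

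*YES case.* Average (1) over the errors $[X,0]$ that represent $\bar\Sigma$. Every feasible $F$ satisfies

$$P_r\ge\operatorname{tr}F(I+\bar\Sigma+S)F^H=2\operatorname{tr}FSF^H .$$

The optimal gain is therefore at most $P_r/2$.

*NO case.* Let $s=\operatorname{tr}AS=\operatorname{tr}A+\Phi_0$, which is $\Theta(m)$, and take $F=(\delta A)^{1/2}$. Uniformly in $\Delta_2$,

$$\|A^{1/2}(S^{1/2}+\delta\Delta_2)\|_F^2=(1+O(\delta))s .$$

By (16), the worst-case power is at most $\delta(2-c_1+O(\delta))s$, for a constant $c_1\in(0,1)$ independent of $\delta$. In both cases, set

$$P_r=\delta(2-c_1/2)s .$$

Then $F$ is feasible for small $\delta$.

The principal submatrix of $\Omega$ on the last $8k$ source antennas has norm $O(\delta)$ and trace at least $(1-O(\delta))\delta s$. By interlacing, the gain is at least

$$(1-O(\delta))\delta s\ge(1/2+c_2)P_r$$

for every admissible error. Here $c_2>0$ is a constant, and $\delta$ is fixed small enough.

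The optimal values in the two cases thus differ by at least $c_2P_r=\Theta(N_r)$. A near-optimal feasible precoder also distinguishes the cases, through the value of $\operatorname{tr}FSF^H$.

Finally, round $\hat H_{sr}$ to within $1/m$ in spectral norm, and round $P_r$ to an integer. This takes polynomial time and $O(\log m)$ bits per entry. Powers change by a factor $1+O(1/m)$ and gains change by $O(1)$, which does not affect the gap. ■

## References

[1] H. Shen, J. Wang, B. C. Levy, and C. Zhao, "Robust optimization for amplify-and-forward MIMO relaying from a worst-case perspective," *IEEE Trans. Signal Process.*, vol. 61, no. 21, 2013.

[2] X. Tang and Y. Hua, "Optimal design of non-regenerative MIMO wireless relays," *IEEE Trans. Wireless Commun.*, vol. 6, no. 4, 2007.

[3] W. Guan and H. Luo, "Joint MMSE transceiver design in non-regenerative MIMO relay systems," *IEEE Commun. Lett.*, vol. 12, no. 7, 2008.

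[4] Y. Rong, X. Tang, and Y. Hua, "A unified framework for optimizing linear nonregenerative multicarrier MIMO relay communication systems," *IEEE Trans. Signal Process.*, vol. 57, no. 12, 2009.

[5] Y. Sun, C. E. Koksal, and N. B. Shroff, "Capacity of compound MIMO Gaussian channels with additive uncertainty," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[6] S. Loyka and C. D. Charalambous, "Novel matrix singular value inequalities and their applications to uncertain MIMO channels," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, 2015.

[7] B. K. Chalise and L. Vandendorpe, "Optimization of MIMO relays for multipoint-to-multipoint communications: Nonrobust and robust designs," *IEEE Trans. Signal Process.*, vol. 58, no. 12, 2010.

[8] P. Ubaidulla and A. Chockalingam, "Relay precoder optimization in MIMO-relay networks with imperfect CSI," *IEEE Trans. Signal Process.*, vol. 59, no. 11, 2011.

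[9] H. Shen, J. Wang, W. Xu, Y. Rong, and C. Zhao, "A worst-case robust MMSE transceiver design for nonregenerative MIMO relaying," *IEEE Trans. Wireless Commun.*, vol. 13, no. 2, 2014.

[10] S. Gong *et al.*, "Robust energy efficiency optimization for amplify-and-forward MIMO relaying systems," *IEEE Trans. Wireless Commun.*, vol. 18, no. 9, 2019.

[11] K. Shu, "The unbalanced Procrustes problem is NP-hard," arXiv:2612.01913, 2026.

[12] "A rank-one linear term makes orthogonal trace minimization NP-hard," arXiv:2612.06647, 2026.

[13] A. W. Marshall and I. Olkin, *Inequalities: Theory of Majorization and Its Applications*. Academic Press, 1979.

[14] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan, "Approximating the domatic number," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[15] A. Lubotzky, *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.

[16] M. Reineke, "Every projective variety is a quiver Grassmannian," *Algebr. Represent. Theory*, vol. 16, 2013.
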